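# The Regret–Instability Trade-off in Bandits with Changing Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stationary bandit with $K$ arms and $T$ rounds, worst-case regret $R$ is compatible with pull counts of standard deviation $O(T^{3/2}\log K/R)$, and this is nearly optimal. We determine when this trade-off survives without stationarity. Up to powers of $\log K$, it does so if and only if $R\ge K\sqrt T$.

Above this threshold, a new algorithm, Stabilized Perturbed Leader (SPL), attains the stationary bound for every sequence of reward distributions on $[0,1]$, including those chosen by an oblivious adversary. The bound holds for the total count of any set of arms. For that criterion we prove it optimal up to a universal constant, so the factor $\log K$ is necessary.

Below the threshold, one change point forces every algorithm to have instability $\Omega(KT^2/R^2)$. At the minimax regret rate, instability therefore rises from about $T/\sqrt K$ to order $T$. For any fixed positive number of change points, we show that the whole frontier is $T^{3/2}/R+KT^2/R^2$, up to logarithmic factors.

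## 1 Introduction

A bandit algorithm determines both the reward collected and the share of opportunities that each alternative receives. The shares matter in their own right. They are the traffic of a seller on a platform, or the sample size of a treatment in a trial. Regret does not control how much they differ when an experiment is repeated.

One line of work asks whether pull counts concentrate around deterministic values, which justifies classical inference after adaptive sampling (Lai and Wei, 1982). This holds for UCB (Kalvit and Zeevi, 2021) and for regularized mirror descent (Halder et al., 2026). It fails for many minimax-optimal algorithms (Praharaj and Khamaru, 2025).

Chen and Lu (2026) made the conflict quantitative. Writing $\mathcal R$ for worst-case regret and $\mathcal S$ for the worst-case standard deviation of a pull count, they proved $\mathcal R\mathcal S=\Omega(T^{3/2})$. Wang, Ye and Zhong (2026) proved a finite-time version and constructed an algorithm, SLE-UCB, with

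$$\mathcal R\,\mathcal S=O(T^{3/2}\log K).\tag{1}$$

Their guarantee reaches down to regret $\widetilde O(\sqrt{KT})$, where instability is only about $T/\sqrt K$. With many arms, a nearly minimax algorithm can thus be highly reproducible.

These results assume that each arm has a fixed reward distribution. The proof of (1) depends on this. It represents the allocation as a prefix of a list sorted in advance, which requires the $n$-th reward of an arm to be unaffected by when it is collected. Demand and patient populations, however, change over time.

For changing rewards, Pogodin and Lattimore (2019) study the variance of the regret, and Sahu and Wells (2026) study the cost of inference. For pull counts, the only general bound we know is elementary. Restarting a minimax adversarial algorithm (Audibert and Bubeck, 2009) every $H$ rounds gives regret $O(T\sqrt{K/H})$ and instability $O(\sqrt{TH})$, so

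$$\mathcal R\,\mathcal S=O(\sqrt K\,T^{3/2}).\tag{2}$$

This leaves three questions: (i) whether (1) is achievable for arbitrary rewards, (ii) whether nonstationarity ever forces a polynomial dependence on $K$, and (iii) what replaces (1) when it does.

**Contributions.**

- **A lower bound from one change point.** Every algorithm with regret $R$ on stationary instances has instability $\Omega(KT^2/R^2)$ on an instance where one arm changes once. This exceeds $T^{3/2}/R$ exactly when $R<K\sqrt T$.

- **An optimal algorithm for arbitrary rewards.** For $R\ge20K\sqrt{T\log K}$, SPL attains (1) on every instance, improving (2) by a factor $\sqrt K/\log K$. It controls the count of every set of arms, and we prove a matching lower bound for that criterion.

- **The frontier with few changes.** A second algorithm matches the new lower bound, up to logarithms, for any fixed number of change points.

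- **A variance analysis without a limiting allocation.** Under arbitrary rewards the allocation need not converge. We construct a stabilizer that contracts score differences in one fixed Euclidean norm, at a rate matching each arm's estimation noise. The variance bound then follows by telescoping.

| Rewards | Regret budget | Optimal instability |
|---|---|---|
| Stationary (Wang, Ye and Zhong, 2026) | $R\gtrsim\sqrt{KT}$ | $T^{3/2}/R$ |
| Fixed positive number of changes | $R\gtrsim\sqrt{KT}$ | $T^{3/2}/R+KT^2/R^2$ |
| Arbitrary | $R\gtrsim K\sqrt T$ | $T^{3/2}/R$ |
| Arbitrary | $R\asymp\sqrt{KT}$ | $T$ |

*Table 1. The frontier, with logarithmic factors omitted. The last three rows are new.*

**Organization.** Section 2 gives the model. Section 3 states the results and describes SPL. Section 4 proves two deterministic lemmas, which Sections 5 and 6 use to bound regret and instability. Section 7 treats few change points, Section 8 proves the lower bounds, and Section 9 records what remains open.

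## 2 Model and performance metrics

**Bandits with changing rewards.** Fix $2\le K<T$. An instance $\nu=(\nu_{t,i})$ specifies a distribution on $[0,1]$, with mean $\mu_{t,i}$, for each round $t\in[T]$ and arm $i\in[K]$. The rewards $X_{t,i}\sim\nu_{t,i}$ are independent. A round $t\ge2$ is a *change point* if $\nu_{t,i}\ne\nu_{t-1,i}$ for some $i$.

Let $\mathcal E_L$ be the class of instances with at most $L$ change points. Thus $\mathcal E_0$ is the stationary class. The class $\mathcal E_\infty$ of all instances contains every deterministic reward table. The distributions are fixed before play. Otherwise the first outcome could decide which arm is best, and low regret would force instability of order $T$.

**Learning protocol.** In round $t$ a possibly randomized algorithm chooses $A_t$ and observes $X_{t,A_t}$. Let $N_i$ be the number of pulls of arm $i$ by time $T$, and let $N_B=\sum_{i\in B}N_i$.

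**Definition 2.1 (Regret, instability and set instability).**

$$\mathcal R(\nu)=\max_i\sum_{t=1}^T\mathbb E[\mu_{t,i}-\mu_{t,A_t}],\qquad
\mathcal S(\nu)=\max_i\sqrt{\operatorname{Var}N_i},\qquad
\overline{\mathcal S}(\nu)=\max_{B\subseteq[K]}\sqrt{\operatorname{Var}N_B}.$$

The criterion $\mathcal S$ is that of Chen and Lu (2026). The stronger criterion $\overline{\mathcal S}\ge\mathcal S$ also covers a seller who owns several arms.

**Definition 2.2 (Frontier).** Let $\mathcal S_L^\star(R)$ be the infimum of $\sup_{\nu\in\mathcal E_L}\mathcal S(\nu)$ over algorithms with $\sup_{\nu\in\mathcal E_L}\mathcal R(\nu)\le R$. Define $\overline{\mathcal S}{}_L^\star(R)$ likewise.

Throughout, $c$ and $C$ denote positive universal constants, $\|\cdot\|$ is the Euclidean norm, and $\partial_u$ is the derivative in direction $u$.

## 3 Fundamental limits and Stabilized Perturbed Leader

### 3.1 Lower bounds

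**Theorem 3.1 (Lower bounds).** Let $\sqrt{KT}\le R\le T/40$. Every algorithm with regret at most $R$ on $\mathcal E_0$ satisfies

$$\text{(a)}\ \sup_{\mathcal E_1}\mathcal S\ge c\,\frac{KT^2}{R^2},\qquad
\text{(b)}\ \sup_{\mathcal E_0}\mathcal S\ge c\,\frac{T^{3/2}}{R},\qquad
\text{(c)}\ \sup_{\mathcal E_0}\overline{\mathcal S}\ge c\,\frac{T^{3/2}\log K}{R}.$$

The proof is in Section 8. Part (b) is the known bound, included because the earlier proofs use Gaussian rewards. Parts (a) and (c) are new.

Part (a) assumes nothing about regret under change, so it applies to SLE-UCB and to every other stationary algorithm. Its source is detection delay. If an unknown arm improves by about $R/T$, noticing this takes about $K(T/R)^2$ rounds, and the delay fluctuates on the same scale.

### 3.2 Stabilized Perturbed Leader

Fix a tuning parameter $\lambda\in(0,1]$ and set

$$\delta=\frac\lambda K,\qquad \eta=\frac{\lambda}{32K^2}.$$

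For a score vector $y\in\mathbb R^K$ and $s\in\mathbb R$, define

$$F(s)=\exp\Big(-\sum_i(y_i-s)_+\Big),\qquad P(s)=\int_{-\infty}^sF(r)\,dr,\qquad \Psi(y)=\mathbb E\max_i\,(y_i-E_i),$$

where the $E_i$ are independent standard exponentials. We suppress the dependence of $F$ and $P$ on $y$.

The *sampling rule* is

$$p_i(y)=P(y_i),\qquad q_i(y)=\frac{p_i(y)+\delta}{1+\lambda}.$$

Here $p_i$ is the probability that arm $i$ maximizes $y_i-E_i$. This is the exponomial choice model (Daganzo, 1979; Alptekinoğlu and Semple, 2016).

The *stabilizer* is

$$b_i(y)=\int_{y_i}^{\Psi(y)+1}\frac{ds}{P(s)+\delta}.$$

Bonuses for rarely sampled arms appear in Exp3.P (Auer et al., 2002) and in Halder et al. (2026). This particular bonus is chosen so that its slope at $y_i$ is proportional to $1/q_i$, the variance scale of an importance-weighted reward.

> **Algorithm 1: Stabilized Perturbed Leader (SPL).** Set $x_1=0\in\mathbb R^K$. For $t=1,2,\dots$:
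>
> 1. Solve $y_t=x_t+\eta\lambda\,b(y_t)$.
> 2. Draw $A_t\sim q(y_t)$ and observe $X_{t,A_t}$.
> 3. Draw an independent standard exponential $Z_t$, and set
> $$x_{t+1}=y_t+m_tZ_t\,e_{A_t},\qquad m_t=\frac{\eta X_{t,A_t}}{q_{A_t}(y_t)}.$$

Step 1 has a unique solution, to which fixed-point iteration converges geometrically (Lemma 4.2). The multiplier $Z_t$ keeps the reward estimate unbiased and permits an exact integration by parts in Section 6. The algorithm does not need to know $T$.

### 3.3 Achievability and the Pareto frontier

**Theorem 3.2 (Guarantees for SPL).** For every $\lambda\in(0,1]$ and every $\nu\in\mathcal E_\infty$, SPL satisfies

$$\mathcal R(\nu)\le\frac{32K^2}{\lambda}+3\lambda T\log K,\qquad
\overline{\mathcal S}(\nu)\le\frac{9\sqrt T}{\lambda}.$$

Sections 5 and 6 prove the two bounds. The next theorem, proved in Section 7, covers smaller regret budgets.

**Theorem 3.3 (Few change points).** Let $H$ be a power of four with $K\le H\le T$. There is an algorithm such that, for every $L$ and every $\nu\in\mathcal E_L$,

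$$\mathcal R(\nu)\le C\log^3T\,\Big(T\sqrt{K/H}+L\sqrt{KH}\Big),\qquad
\mathcal S(\nu)\le3\sqrt{TH/K}+H\sqrt{L+1}.$$

**Corollary 3.4 (The frontier).** Let $R\le T/40$.

(a) If $R\ge20K\sqrt{T\log K}$, then for all $0\le L\le\infty$,

$$\overline{\mathcal S}{}_L^\star(R)=\Theta\Big(\frac{T^{3/2}\log K}{R}\Big),\qquad
c\,\frac{T^{3/2}}R\le\mathcal S_L^\star(R)\le54\,\frac{T^{3/2}\log K}{R}.$$

(b) If $1\le L<\infty$ and $R\ge C\sqrt{LKT}\log^3T$, then

$$c\Big(\frac{T^{3/2}}R+\frac{KT^2}{R^2}\Big)\le\mathcal S_L^\star(R)\le C\log^6T\,\Big(\frac{T^{3/2}}R+\sqrt L\,\frac{KT^2}{R^2}\Big).$$

(c) If $1\le L\le\infty$ and $R=C\sqrt{KT}$, then $\mathcal S_L^\star(R)=\Theta(T)$.

*Proof.* All lower bounds come from Theorem 3.1.

For (a), take $\lambda=R/(6T\log K)$ in Theorem 3.2. Each regret term is then at most $R/2$.

For (b), apply Theorem 3.3 with $H$ of order $KT^2\log^6T/R^2$, large enough that the first regret term is at most $R/2$. For large $C$ we have $K\le H\le T/L$, so the second regret term is at most the first.

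For (c), use the algorithm of Audibert and Bubeck (2009) and the bound $N_i\le T$. ∎

Part (a) shows that arbitrary changes cost only a constant factor in set instability once $R\ge20K\sqrt{T\log K}$. Conversely, if $R=K\sqrt T/D$ with $1\le D\le\sqrt K$, Theorem 3.1(a) forces $R\,\mathcal S_1^\star(R)\ge cDT^{3/2}$. The threshold for (1) is therefore $K\sqrt T$, up to powers of $\log K$.

## 4 The sampling rule and the stabilizer

Write $w_i=p_i+\delta$, so that $w_i/2\le q_i\le w_i$, and define the local norm

$$\|u\|_y^2=\sum_i\frac{u_i^2}{w_i}.$$

Let $s_0=\min_iy_i$, $s_1=\Psi(y)+1$ and $k(s)=\#\{i:y_i>s\}$. We first collect some identities.

The function $F$ is the distribution function of $M=\max_i(y_i-E_i)$, so $P(s)=\mathbb E(s-M)_+$. Conditioning on $y_i-E_i$ shows that arm $i$ attains the maximum with probability $P(y_i)$. Hence $\Psi$ is convex, $\nabla\Psi=p$, and

$$\max_iy_i-1\le\Psi(y)\le\max_iy_i.\tag{3}$$

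In particular $s_1\ge\max_iy_i$, which gives $F(s_1)=P(s_1)=1$.

Since $F'=kF$ almost everywhere,

$$F(s)=\sum_iP(s\wedge y_i)\le KP(s),\tag{4}$$

with equality at $s=s_0$.

Differentiating under the integral gives $\partial P(s)/\partial y_i=-P(s\wedge y_i)$. Thus $P$ is continuously differentiable in $(y,s)$. For a direction $u\in\mathbb R^K$, put

$$U(s)=\sum_iu_iP(s\wedge y_i)=-\partial_uP(s).$$

Then

$$\partial_up_j=F(y_j)u_j-U(y_j)=\sum_i(p_i\wedge p_j)(u_j-u_i).\tag{5}$$

Finally, $p$, $q$ and $b$ are unchanged when a constant is added to all scores.

**Lemma 4.1 (Sensitivity of the sampling rule).** Let $\sum_iu_i=0$, let $g_j=\partial_u\log q_j$, and let $q_B=\sum_{j\in B}q_j$. Then

$$\|g\|_y\le2K\|u\|_y,\qquad |\partial_uq_B|\le\|u\|_y.$$

*Proof.* Since $\sum_iu_i=0$, equation (5) can be written as

$$\partial_up_j=F(y_j)u_j+\sum_{i:\,p_i<p_j}(p_j-p_i)u_i.$$

We have $g_j=\partial_up_j/w_j$, so (4) gives $|g_j|\le K|u_j|+\sum_{i:\,w_i<w_j}|u_i|$. Therefore

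$$\frac{|g_j|}{\sqrt{w_j}}\le K\frac{|u_j|}{\sqrt{w_j}}+\sum_i\frac{|u_i|}{\sqrt{w_i}}\le K\frac{|u_j|}{\sqrt{w_j}}+\sqrt K\,\|u\|_y.$$

Taking the Euclidean norm over $j$ proves the first claim.

Let $a$ be the indicator vector of $B$. By (5) and symmetry,

$$\sum_ja_j\,\partial_up_j=\sum_ju_j\sum_i(p_i\wedge p_j)(a_j-a_i).$$

Each inner sum has absolute value at most one. Moreover $\sum_j|u_j|\le\sqrt{1+\lambda}\,\|u\|_y$ by Cauchy–Schwarz. Dividing by $1+\lambda$ proves the second claim. ∎

The next lemma is the main structural fact. The stabilizer is cheap on average, yet it contracts each coordinate at a rate inversely proportional to its sampling probability.

**Lemma 4.2 (Cost and contraction of the stabilizer).**

(a) We have $b\ge0$ and $\langle p,b\rangle\le\log K$.

(b) If $\sum_iu_i=0$, then $\langle u,\partial_ub\rangle\le-\|u\|_y^2$.

(c) The equation $y=x+\eta\lambda b(y)$ has a unique solution $Y(x)$. The map $Y$ is continuously differentiable with bounded derivative, and it commutes with adding a constant to all coordinates.

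*Proof.* (a) Nonnegativity follows from $s_1\ge\max_iy_i$. By (4), $\sum_{i:\,y_i\le s}p_i=F(s)-k(s)P(s)$. Exchanging the sum and the integral,

$$\langle p,b\rangle\le\int_{s_0}^{s_1}\Big(\frac FP-k\Big)ds=\Big[\log\frac PF\Big]_{s_0}^{s_1}=\log K.$$

(b) For any direction $u$,

$$\partial_ub_j=-\frac{u_j}{w_j}+\frac{\langle p,u\rangle}{1+\delta}+\int_{y_j}^{s_1}\frac{U(s)}{(P(s)+\delta)^2}\,ds.\tag{6}$$

Suppose that $\sum_iu_i=0$. Then $U(s_0)=0$ and, almost everywhere,

$$U'(s)=F(s)\sum_{j:\,y_j>s}u_j=-F(s)\sum_{j:\,y_j\le s}u_j.$$

Multiply (6) by $u_j$ and sum over $j$. The middle term cancels, leaving

$$\langle u,\partial_ub\rangle=-\|u\|_y^2-\int_{s_0}^{s_1}\omega\,UU'\,ds,\qquad \omega=\frac1{F\,(P+\delta)^2}.$$

On $[s_0,s_1]$ the function $\omega$ is positive, Lipschitz and nonincreasing. Integration by parts gives

$$\int_{s_0}^{s_1}\omega\,UU'\,ds=\frac12\omega(s_1)U(s_1)^2-\frac12\int_{s_0}^{s_1}\omega'U^2\,ds\ge0.$$

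(c) By (4), $|U|\le\|u\|_\infty F$. Also,

$$\int_{y_j}^{s_1}\frac{F}{(P+\delta)^2}\,ds=\frac1{w_j}-\frac1{1+\delta}.$$

So (6) gives $|\partial_ub_j|\le2\|u\|_\infty/\delta$. Hence $\eta\lambda b$ has Lipschitz constant at most $2\eta K\le1/32$ in the supremum norm. The claim follows from the contraction principle, the inverse function theorem and the shift invariance of $b$. ∎

## 5 Regret analysis

We use $\Psi$ as a potential, as in Abernethy, Lee and Tewari (2015). Let $\mathbb E_t$ denote expectation given the history before round $t$, which determines $x_t$ and $y_t$. Since $q_i\ge\delta/2$,

$$0\le m_t\le\frac{2\eta}{\delta}=\frac1{16K}.\tag{7}$$

**The stabilizing step.** Convexity and Lemma 4.2(a) give

$$\Psi(y_t)-\Psi(x_t)\le\langle p(y_t),\,y_t-x_t\rangle\le\eta\lambda\log K.\tag{8}$$

**The reward step.** By (5), $\partial p_j/\partial y_j\le Kp_j$. Thus $p_j(y+ze_j)\le p_j(y)e^{Kz}$ for $z\ge0$. For a standard exponential $Z$ and $0\le m\le1/(16K)$, it follows that

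$$\mathbb E\,\Psi(y+mZe_j)-\Psi(y)\le p_j\,\frac{\mathbb Ee^{KmZ}-1}{K}=\frac{p_jm}{1-Km}\le p_jm(1+2Km).$$

Average over the arm and its reward, and use $p_j\le(1+\lambda)q_j\le2q_j$:

$$\begin{aligned}\mathbb E_t\Psi(x_{t+1})-\Psi(y_t)
&\le\eta\sum_jp_j\mu_{t,j}+2K\eta^2\sum_j\frac{p_j}{q_j}\\
&\le\eta\,\mathbb E_t\mu_{t,A_t}+\eta\lambda+4K^2\eta^2
=\eta\,\mathbb E_t\mu_{t,A_t}+\tfrac98\eta\lambda.\end{aligned}\tag{9}$$

**Combining the bounds.** The stabilizer is nonnegative and the reward estimates are unbiased. Hence $\mathbb Ex_{T+1,i}\ge\eta\sum_t\mu_{t,i}$ for every arm $i$. By (3), $\Psi(x_1)\le0$ and $\Psi(x_{T+1})\ge x_{T+1,i}-1$. Summing (8) and (9) over $t$ gives

$$\mathcal R(\nu)\le\frac1\eta+\lambda T\Big(\log K+\frac98\Big)\le\frac{32K^2}{\lambda}+3\lambda T\log K.\qquad∎$$

## 6 Instability analysis

Fix an instance and a set $B$ of arms. Since rewards are independent across rounds, $(x_t)$ is a time-inhomogeneous Markov chain. Let $h_t(x)$ be the expected number of pulls of $B$ in rounds $t,\dots,T$ when $x_t=x$, and let $h_{T+1}=0$.

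We bound the variance through the gradients of $h_t$. This general approach is familiar from Bakry and Émery (1985) and, for contractive chains, from Joulin and Ollivier (2010). The difficulty here is that perturbing a score changes both which arm is observed and how its reward is weighted. We show that the two effects together act as mean-zero noise, which the stabilizer absorbs.

We use two standard facts about a standard exponential $Z$ (see Bobkov and Ledoux, 1997). If $f$ has a bounded continuous derivative, then

$$\mathbb E[f(Z)-f(0)]=\mathbb Ef'(Z),\qquad \mathbb E[(f(Z)-f(0))^2]\le4\,\mathbb E[f'(Z)^2].\tag{10}$$

The first is integration by parts. The second follows by integrating $(f-f(0))^2$ by parts and applying Cauchy–Schwarz.

### 6.1 Differentiating one round

Conditioning on one round gives, for every $y$,

$$h_t\big(y-\eta\lambda b(y)\big)=q_B(y)+\sum_jq_j(y)\,\mathbb E\,h_{t+1}\Big(y+\frac{\eta X_{t,j}Z}{q_j(y)}e_j\Big).\tag{11}$$

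The probabilities $q_j$ are bounded below, and $q$ and $Y$ have bounded continuous derivatives. Backward induction therefore shows that $h_t$ has a bounded continuous gradient, and that (11) may be differentiated under the expectation.

Each $h_t$ is unchanged when a constant is added to all scores. Hence the coordinates of

$$v_t:=\nabla h_t(x_t)$$

sum to zero.

**Lemma 6.1 (One-round derivative).** Let $u$ be determined by the history before round $t$, with $\sum_iu_i=0$. There is a random vector $\xi$ with $\mathbb E_t\xi=0$ and $\mathbb E_t\|\xi\|^2\le\frac14\eta\lambda\|u\|_{y_t}^2$ such that

$$\big\langle v_t,\,u-\eta\lambda\,\partial_ub(y_t)\big\rangle=\partial_uq_B(y_t)+\mathbb E_t\langle v_{t+1},\,u+\xi\rangle.$$

*Proof.* Differentiate (11) at $y_t$ in direction $u$. The derivative of its left side is the left side of the claim.

Write $A=A_t$ and let $g$ be as in Lemma 4.1. Then $\partial_uq_j=g_jq_j$ and $\partial_u(1/q_j)=-g_j/q_j$. The derivative of the sum in (11) is therefore

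$$\mathbb E_t\big[g_A\,h_{t+1}(x_{t+1})\big]+\mathbb E_t\big\langle v_{t+1},\,u-g_Am_tZ_te_A\big\rangle.$$

We have $\mathbb E_tg_A=\sum_j\partial_uq_j=0$, so we may subtract $h_{t+1}(y_t)$ from $h_{t+1}(x_{t+1})$ in the first term. Apply the first identity in (10), conditionally on the arm and its reward. That term becomes $\mathbb E_t[g_Am_tv_{t+1,A}]$. The claimed identity thus holds with

$$\xi=g_A\,m_t\,(1-Z_t)\,e_A.$$

This vector has conditional mean zero. By Lemma 4.1,

$$\mathbb E_t\|\xi\|^2\le\eta^2\sum_j\frac{g_j^2}{q_j}\le2\eta^2\|g\|_{y_t}^2\le8\eta^2K^2\|u\|_{y_t}^2=\tfrac14\eta\lambda\|u\|_{y_t}^2.\qquad∎$$

### 6.2 Summing the gradients

Define

$$\Gamma_t=\mathbb E_t\|v_{t+1}-v_t\|^2,\qquad D_t=\Gamma_t+\eta\lambda\|v_t\|_{y_t}^2.$$

**Lemma 6.2 (Gradient bound).** $\displaystyle\sum_{t=1}^T\mathbb ED_t\le\frac{2T}{\eta\lambda}$.

*Proof.* Apply Lemma 6.1 with $u=v_t$, and write $n=\|v_t\|_{y_t}$. By Lemma 4.2(b), the left side is at least $\|v_t\|^2+\eta\lambda n^2$. By Lemma 4.1, $\partial_uq_B\le n$. Since $\mathbb E_t\xi=0$, we obtain

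$$\mathbb E_t\langle v_{t+1}-v_t,\,v_t\rangle\ge\eta\lambda n^2-n-\mathbb E_t\langle v_{t+1}-v_t,\,\xi\rangle.$$

Young's inequality gives $2n\le\eta\lambda n^2+1/(\eta\lambda)$ and

$$2\,\mathbb E_t\langle v_{t+1}-v_t,\xi\rangle\le\tfrac12\Gamma_t+2\,\mathbb E_t\|\xi\|^2\le\tfrac12\Gamma_t+\tfrac12\eta\lambda n^2.$$

Consequently,

$$\mathbb E_t\|v_{t+1}\|^2-\|v_t\|^2=\Gamma_t+2\,\mathbb E_t\langle v_{t+1}-v_t,v_t\rangle\ge\frac{D_t}2-\frac1{\eta\lambda}.$$

Take expectations and sum over $t$. Since $v_{T+1}=0$, the left side sums to $-\|v_1\|^2\le0$. ∎

### 6.3 Combining the bounds

The Doob martingale of $N_B$ equals $\sum_{s\le t}\mathbf 1\{A_s\in B\}+h_{t+1}(x_{t+1})$ after round $t$. Its increments are orthogonal, and an indicator has variance at most $1/4$. Hence

$$\operatorname{Var}N_B\le\sum_{t=1}^T\Big(\frac12+2\,\mathbb E\big[\operatorname{Var}_th_{t+1}(x_{t+1})\big]\Big),\tag{12}$$

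where $\operatorname{Var}_t$ is the conditional variance.

Use the second part of (10), conditionally on the arm and its reward, and then (7):

$$\begin{aligned}\operatorname{Var}_th_{t+1}(x_{t+1})
&\le\mathbb E_t\big[(h_{t+1}(x_{t+1})-h_{t+1}(y_t))^2\big]
\le4\,\mathbb E_t\big[m_t^2v_{t+1,A_t}^2\big]\\
&\le8\,\mathbb E_t\big[m_t^2v_{t,A_t}^2\big]+\frac{8\Gamma_t}{(16K)^2}\\
&\le16\eta^2\|v_t\|_{y_t}^2+\frac\eta\lambda\Gamma_t
\le\frac{16\eta}{\lambda}D_t.\end{aligned}$$

Substituting into (12) and applying Lemma 6.2,

$$\operatorname{Var}N_B\le\frac T2+\frac{32\eta}{\lambda}\cdot\frac{2T}{\eta\lambda}\le\frac{81T}{\lambda^2}.$$

This completes the proof of Theorem 3.2. ∎

## 7 The upper bound for few change points

We interleave runs of SLE-UCB at several time scales and restart when their results conflict. Multi-scale testing of a stationary algorithm is due to Wei and Luo (2021). Our schedule is deterministic, so it adds no variance.

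**The base algorithm.** Put $\rho=44(3+\log(2K))\log T$. For each $n\le T$ we need an $n$-round algorithm with two properties on stationary instances:

- **(P1)** Each pull count has standard deviation at most $4n/\sqrt K$.
- **(P2)** With probability at least $1-2T^{-30}$, the gaps of the pulled arms sum to at most $\rho\sqrt{Kn}$.

For $n\le K$, always pulling arm 1 suffices. For $n>K$, run SLE-UCB with parameters $\alpha=1$, $\sigma=1/2$ and $M=\sqrt{\log T}$. Its clipping is then inactive, and its confidence parameter satisfies $8\sqrt{\log T}\le\beta\le44\log T$.

Wang, Ye and Zhong (2026, Section 3.3) bound each standard deviation by $2\sqrt n+9\sqrt2\,n/(\beta\sqrt K)$. This gives (P1).

Their Section 5 bounds the sum of gaps by $(3+\log(2K))\beta\sqrt{Kn}$, on the event that every $s$-sample arm average with $s\le n$ is within $\beta/(2\sqrt s)$ of its mean. By Hoeffding's inequality, this event fails with probability at most $2Kn\,e^{-\beta^2/2}\le2T^{-30}$. This gives (P2).

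**The schedule.** Write $H=4^r$ and $Q=\rho\sqrt{KH}$. Divide time into blocks of $H$ rounds. A new *epoch*, which discards all earlier data, begins at the start of each block and after each alarm.

Number the rounds of an epoch from 1. In rounds divisible by $2^r$, pull arm 1. For $k=1,\dots,r$, devote the rounds congruent to $2^{k-1}$ modulo $2^k$ to consecutive fresh runs of the base algorithm with horizon $n_k=H4^{-k}$. The runs at scale $k$ occupy consecutive windows of $H2^{-k}$ rounds.

A completed run at scale $k$ issues a *certificate* $\ell$, equal to its average reward minus $\rho/\sqrt{n_k}$. After each round, raise an alarm if some certificate $\ell$ and some interval $I$ of elapsed rounds, both from the current epoch, satisfy

$$\sum_{t\in I}X_{t,A_t}<|I|\,\ell-(r+2)Q.$$

**A good event.** Let $\mathcal G$ be the event that both of the following hold.

1. Every arithmetic progression $J\subseteq[T]$ satisfies $\big|\sum_{t\in J}(X_{t,A_t}-\mu_{t,A_t})\big|\le\rho\sqrt{|J|}$.
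2. Every run at scale $k$ accumulates gaps of at most $\rho\sqrt{Kn_k}$ until it ends, is interrupted, or meets a change point.

Apply Azuma's inequality to the at most $T^3$ progressions. Apply (P2), conditionally on the past, to the stationary continuation of each of the at most $T$ runs. A union bound gives $\mathbb P(\mathcal G^c)\le T^{-2}$.

Consider, on $\mathcal G$, an epoch in which the distributions are constant, with best mean $\mu^\star$. Every certificate is at most $\mu^\star$. The total gap in the epoch is at most

$$\sqrt H+\sum_{k=1}^r2^k\rho\sqrt{Kn_k}\le(r+1)Q.$$

Every interval $I$ in the epoch therefore earns at least $|I|\mu^\star-(r+2)Q$, and no alarm occurs. It follows that there are at most $L$ alarms on $\mathcal G$.

**Regret.** Work on $\mathcal G$ and cut the epochs at the change points. This gives at most $\lceil T/H\rceil+2L$ stationary pieces. Fix one, with best mean $\mu^\star$, and let $I$ be the piece without its last round. We claim that the total gap on the piece is at most $(r+16)Q$. This is immediate if $|I|<2\sqrt H$.

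Otherwise, let $k\ge1$ be minimal with $H2^{-k}\le|I|/2$. Then $k\le r$ and $2^k\le4H/|I|$, and $I$ contains a complete run at scale $k$. Its certificate satisfies

$$\ell\ge\mu^\star-3\rho\sqrt{K/n_k}\ge\mu^\star-12Q/|I|.$$

No alarm occurs at the end of $I$, so $I$ earns at least $|I|\mu^\star-(r+14)Q$. The reward noise and the omitted round each add at most $Q$, which proves the claim. Thus

$$\mathcal R(\nu)\le(\lceil T/H\rceil+2L)(r+16)Q+1,$$

which is the stated regret bound. The argument even bounds regret against the best arm of each round.

**Instability.** Counts in different blocks are independent. At most $L+1$ blocks contain a change point or are incomplete. Each of these contributes variance at most $H^2$.

In any other block, couple the algorithm with the version that never raises an alarm. That version consists of independent runs. By (P1), each of its counts has variance at most

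$$\sum_{k=1}^r2^k\cdot\frac{16n_k^2}{K}\le\frac{16H^2}{7K}.$$

The two versions agree on $\mathcal G$, and their counts differ by at most $T$ otherwise. Their standard deviations therefore differ by at most one, so the block contributes variance at most $9H^2/K$. Summing over blocks,

$$\operatorname{Var}N_i\le9TH/K+(L+1)H^2.$$

This proves Theorem 3.3. ∎

## 8 Proof of the lower bounds

All instances in this section are Bernoulli with means in $[1/4,3/4]$. In that range the binary relative entropy satisfies $\operatorname{kl}(a,a')\le\frac{16}3(a-a')^2$.

Parts (a) and (b) follow the method of Chen and Lu (2026), which joins two instances by a chain of statistically close ones. In part (a) the chain moves the *time* of an improvement. Improving a rarely sampled arm is a standard device for regret lower bounds (Garivier and Moulines, 2011). Here it makes the chain short, because consecutive instances differ only in rounds where, under the later change, the arm has not yet improved.

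**Lemma 8.1 (Comparison of means).** Suppose that $D_{\rm KL}(\mathbb P\|\mathbb Q)\le1/2$ and that $N$ has standard deviation at most $S$ under both laws. Then $|\mathbb E_{\mathbb P}N-\mathbb E_{\mathbb Q}N|\le4S$.

*Proof.* Fix $S'>S$. By Chebyshev's inequality, $|N-\mathbb E_{\mathbb P}N|<2S'$ has $\mathbb P$-probability above $3/4$. By Pinsker's inequality, it has $\mathbb Q$-probability above $1/4$. It therefore intersects the event $|N-\mathbb E_{\mathbb Q}N|<2S'$, whose $\mathbb Q$-probability exceeds $3/4$. Let $S'\downarrow S$. ∎

### 8.1 Proof of Theorem 3.1(a) and (b)

Set $\Delta=4R/T\le1/10$. In the base instance, arm 1 has mean $1/2$ and all other arms have mean $1/2-\Delta$. The regret bound allows at most $T/4$ expected pulls of the inferior arms. Hence some arm $j\ne1$ has at most $T/(4(K-1))\le T/(2K)$ expected pulls. Let $G(\tau)$ be its expected number of pulls in the first $\tau$ rounds of the base instance.

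For $0\le\tau\le T$, let $\nu^\tau\in\mathcal E_1$ be the instance in which the mean of arm $j$ rises to $1/2+\Delta$ after round $\tau$. Write $\mathbb P^\tau$ and $\mathbb E^\tau$ for the corresponding law and expectation.

The instance $\nu^T$ is the base instance. The instance $\nu^0$ is also stationary, and in it every arm other than $j$ has gap at least $\Delta$. Therefore

$$\mathbb E^0N_j-\mathbb E^TN_j\ge\frac{3T}4-\frac T4=\frac T2.\tag{13}$$

For $\tau<\tau'$, the instances $\nu^\tau$ and $\nu^{\tau'}$ differ only on arm $j$ in rounds $\tau+1,\dots,\tau'$. Through round $\tau'$, the law $\mathbb P^{\tau'}$ agrees with that of the base instance. The chain rule gives

$$D_{\rm KL}(\mathbb P^{\tau'}\|\mathbb P^\tau)\le22\Delta^2\big(G(\tau')-G(\tau)\big).\tag{14}$$

Let $d=1/(44\Delta^2)>2$. Starting from $\tau_0=0$, let $\tau_{k+1}$ be the largest $\tau\le T$ with $G(\tau)-G(\tau_k)\le d$. Since $G$ increases by at most one per round, every step except the last increases $G$ by more than $d-1\ge d/2$. The number of steps needed to reach $T$ is thus at most

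$$1+\frac{2G(T)}d\le1+\frac{704R^2}{KT}\le\frac{705R^2}{KT}.$$

By (14) and Lemma 8.1, each step changes the mean of $N_j$ by at most $4\sup_{\mathcal E_1}\mathcal S$. Comparing with (13),

$$\sup_{\mathcal E_1}\mathcal S\ge\frac{KT^2}{5640R^2}.$$

This proves (a).

For (b), join $\nu^T$ to $\nu^0$ through stationary instances by raising the mean of arm $j$ in $\lceil8\Delta\sqrt T\rceil\le33R/\sqrt T$ equal steps. Each step has size at most $1/(4\sqrt T)$, and hence divergence at most $1/3$. Lemma 8.1 and (13) give $\sup_{\mathcal E_0}\mathcal S\ge T^{3/2}/(264R)$. ∎

### 8.2 Proof of Theorem 3.1(c)

We average a Cramér–Rao inequality over a prior. Such inequalities for allocations appear in Hu, Rosenberger and Zhang (2006). A similar logarithm governs the smoothness of soft-max functions (Epasto et al., 2020).

Write $\ell=\log K$ and $S=\sup_{\mathcal E_0}\overline{\mathcal S}$. By part (b), we may assume that $\ell\ge4$.

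For a stationary Bernoulli instance with mean vector $\mu$, let $n_i(\mu)=\mathbb E_\mu N_i$. This is a polynomial in $\mu$. The score for $\mu_i$ is

$$\sum_t\mathbf 1\{A_t=i\}\frac{X_{t,i}-\mu_i}{\mu_i(1-\mu_i)}.$$

It has mean zero and variance at most $16n_i/3$, and its covariance with $N_i$ equals $\partial n_i/\partial\mu_i$.

For a uniformly random set $B$, we have $N_B=T/2+\frac12\sum_i\varepsilon_iN_i$ with independent signs $\varepsilon_i$. Averaging $\operatorname{Var}N_B$ over $B$ shows that $\sum_i\operatorname{Var}N_i\le4S^2$. Two applications of Cauchy–Schwarz now give

$$\sum_i\Big|\frac{\partial n_i}{\partial\mu_i}\Big|\le\sum_i\sqrt{\tfrac{16}3\,n_i\operatorname{Var}N_i}\le5S\sqrt T.\tag{15}$$

Let $\theta_i=\min\{E_i,\ell\}$, with $E_i$ independent standard exponentials. Set $s=8R/(T\ell)$ and $\mu_i=1/4+s\theta_i$. These means lie in $[1/4,3/4]$.

With probability at least $1-1/e$, some $\theta_i$ equals $\ell$. Averaging the regret bound over $\theta$ therefore gives

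$$\mathbb E\sum_i\theta_in_i\ge T\,\mathbb E\max_i\theta_i-\frac Rs\ge T\ell\Big(1-\frac1e-\frac18\Big)\ge\frac{T\ell}2.$$

On the other hand, $\mathbb Ef(\theta_i)=\mathbb E[f'(\theta_i)\mathbf 1\{\theta_i<\ell\}]$ for every smooth $f$ with $f(0)=0$. Apply this to $\theta_in_i$, holding the other coordinates fixed, and use (15):

$$\mathbb E\sum_i\theta_in_i\le T+\ell s\,\mathbb E\sum_i\Big|\frac{\partial n_i}{\partial\mu_i}\Big|\le T+\frac{40RS}{\sqrt T}.$$

Since $\ell\ge4$, the last two displays imply $S\ge T^{3/2}\log K/(160R)$. ∎

## 9 Conclusion

The regret budget $K\sqrt T$ separates two regimes, up to powers of $\log K$. Above it, allocations can be as reproducible against an oblivious adversary as under stationary rewards, and the frontier for set instability is determined up to a universal constant. Below it, the random delay in detecting a change dominates, even if only one arm changes once.

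One range remains unresolved. With an unrestricted number of changes and $\sqrt{KT}\ll R\ll K\sqrt T$, Theorem 3.1 and (2) give only

$$c\,\frac{KT^2}{R^2}\le\mathcal S_\infty^\star(R)\le C\,\frac{\sqrt K\,T^{3/2}}{R}.$$

We expect the lower bound to be tight up to logarithms, as it is for a fixed number of changes, but we have not proved this.
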